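# Linear Stochastic Bandits under a Total Bit Budget: Lower Bounds for Every Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bit-constrained linear bandit model of Mitra, Hassani and Pappas, an agent sees the rewards and a server picks the actions, hearing from the agent only through a digital channel. We ask how much communication a well-structured action set can save. First, for **every** action set spanning $\mathbb R^d$, beating $T^{2/3}/\mathrm{poly}(d)$ regret over a horizon $T\ge \mathrm{poly}(d)$ takes $\Omega(d)$ bits in total, even when $\log_2 d$ bits name the best action. Second, for each finite action set with an intercept, we find the optimal regret exponent under every fixed budget. It is a staircase whose steps sit exactly at the chain counts of the face lattice. Third, for fixed $d$, we determine the smallest and the largest cost of $\tilde O(\sqrt T)$ regret over all action sets. The simplex attains the former and the Euclidean ball the latter.

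## 1 Introduction

When rewards are observed in one place and decisions are made in another, learning consumes bandwidth. Mitra, Hassani and Pappas [1] modeled this situation for linear bandits. They obtained $\tilde O(d\sqrt T)$ regret with $O(d)$ bits per round, and showed that one bit per round is enough for the multi-armed bandit. They conjectured that $\Omega(d)$ bits are necessary in general. They also asked which other action sets permit savings, and what regret is possible under a fixed budget.

For general encoders, the per-round form of the conjecture is now known to fail. A few bits per round suffice [2], and so does one bit every $\sqrt T$ rounds [3]. What remains is the *total* number of bits. Salgia and Zhao [4] showed that this is of order $d\log T$ for the unit ball. Lau, McMorrow, Jamieson and Scarlett [3] built action sets $\mathcal A$ that require $\Omega(\min\{d,\log|\mathcal A|\})$ bits. Both bounds concern sets on which it is expensive merely to name a good action, and they leave the following question open.

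*How far can structure in the action set reduce the communication needed for low regret?*

- **Theoretical Contributions.** Theorem 1 proves the conjectured $\Omega(d)$ bound, read as a total, for every action set. It applies as soon as the regret is polynomially smaller than $T^{2/3}$, and this exponent is sharp. Theorem 2 answers the fixed-budget question for finite action sets with an intercept, with no slack in the budget. Theorem 3 shows that, for fixed $d$, order-optimal regret on any action set costs between
$$(d-1)\log_2\log_2\log T+\log_2 d-o(1)\quad\text{and}\quad \tfrac{d-1}{4}\log_2T+O(\log\log T)$$
bits, and that both ends are attained.

- **Algorithmic Contributions.** The matching upper bounds come from two protocols that describe sub-optimality gaps instead of the model. `FaceElim` transmits a shrinking face of the action polytope. `GapNet` transmits all gaps up to a constant factor and works on any compact action set.

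**Further Related Work.** The exponents $1/(2-2^{-m})$ and our phase schedule come from batched and limited-switching bandits [5, 6, 7]. Simchi-Levi and Xu [8] found a staircase with these exponents as a function of a switching budget. The new content of Theorem 2 is the location of the steps under a communication budget, for general polytopes.

Our certificates are a finite-time, high-probability form of the exploration condition in [9]. Measuring a data rate by counting possible action sequences parallels invariance entropy in control [10].

On the geometric side, Lemma 3 is in the spirit of Milman's quotient-of-subspace theorem [11]. Lemma 7 is a variant of known cap-covering estimates [12, 13], proved by Dudley's method [14]. Vernicos and Walsh [13] showed that simplices and balls are extremal for volume growth in Hilbert geometries, with flags governing polytopes. Theorems 2 and 3 exhibit the same pattern for bandit communication.

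**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathcal B$ for its unit ball, and $\mathcal B_E$ for the unit ball of a subspace $E$. Unmarked logarithms are natural. Implied constants are universal in Section 4 and Appendix B. Elsewhere they may depend on the action set and on the exponent $q$ introduced below.

## 2 Model and Problem Formulation

In round $t\le T$ the server plays $a_t\in\mathcal A$. The agent sees $a_t$ and
$$y_t=\langle\theta_*,a_t\rangle+\eta_t .$$

**Assumption 1.** The set $\mathcal A$ is compact and spans $\mathbb R^d$, where $d\ge2$. The $\eta_t$ are independent standard Gaussians.

Our upper bounds use only that the noise is 1-subgaussian. Let $K=\operatorname{conv}\mathcal A$, and define
$$\|\theta\|=\max_{a\in\mathcal A}|\langle\theta,a\rangle|,\qquad h(\theta)=\max_{a\in\mathcal A}\langle\theta,a\rangle,\qquad \Delta_\theta(x)=h(\theta)-\langle\theta,x\rangle\quad(x\in K).$$
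The unknown parameter lies in $\Theta=\{\theta:\|\theta\|\le1\}$. The *regret* of a protocol is $\sup_{\theta_*\in\Theta}\mathbb E\sum_t\Delta_{\theta_*}(a_t)$.

**Communication constraints.** All randomization is contained in a seed known to both parties. After each round the agent emits a symbol, possibly silence, which may depend on everything it has seen. The server acts on the seed and the symbols received so far. The whole string of symbols is the *transcript*.

A protocol has *size* at most $N$ if, for each seed, at most $N$ transcripts can occur over all reward sequences. We then say that it uses $\log_2N$ bits. This charges for information carried by timing.

Conversely, suppose that a protocol of size $N$ sends $m$ messages at times known to the server. It can be implemented with $\log_2N+m$ binary digits: Shannon-code each message, using probabilities proportional to its number of completions.

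Let $R_T^*(N)$ be the infimum of the regret over protocols of size at most $N$. Fix $q\ge1$, and let $N_T^*$ be the least size of a protocol with regret at most $\sqrt T\log^qT$.

**Challenges.** A lower bound for every action set cannot rest on the cost of naming the best action, which may be $\log_2d$ bits. It must show that different instances force different *exploration*. Two-point tests establish this for a pair of instances, but their errors are too large to sum over exponentially many. A randomized server may also leave a different direction unexplored on each run. Finally, the hard instances must be found inside an arbitrary convex body.

## 3 Communicating Gaps Instead of Models

**Main Ideas.** The encoder in [1] keeps the server's estimate close to the agent's in Euclidean norm. The server needs less than this. To decide how often an action may be played, it is enough to know the order of magnitude of its gap.

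Both of our protocols use $m$ phases, with one message after each, and stop whenever the horizon ends. Put
$$\alpha_m=\frac1{2-2^{-m}},\qquad \epsilon_j=\Big(\frac{\log T}{T}\Big)^{\alpha_m(1-2^{-j})}\quad(0\le j\le m).$$
Then $\epsilon_0=1$ and, for $1\le j\le m$,
$$\epsilon_{j-1}\epsilon_j^{-2}\log T=T\epsilon_m=T^{\alpha_m}(\log T)^{1-\alpha_m}.\tag{1}$$

**Algorithm 1 (`FaceElim`, for finite $\mathcal A$).** Start with $F_0=K$. In phase $j=1,\dots,m$:

1. The server plays each vertex of $F_{j-1}$ exactly $\lceil4\epsilon_j^{-2}\log T\rceil$ times.
2. If $j<m$, the agent keeps the vertices whose empirical means in this phase are within $2\epsilon_j$ of the largest. It sends the smallest face $F_j$ containing them.
3. If $j=m$, the agent sends an empirically best vertex $F_m$.

The server then plays $F_m$ in all remaining rounds.

For general sets we compare gap functions using the pseudometric
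$$D_\epsilon(\theta,\theta')=\max_{a\in\mathcal A}\left|\log\frac{\Delta_\theta(a)+\epsilon}{\Delta_{\theta'}(a)+\epsilon}\right|,$$
which is nonincreasing in $\epsilon$. Let $\mathcal N_j$ be a maximal subset of $\Theta$ whose pairwise $D_{\epsilon_j}$-distances exceed $1$.

**Algorithm 2 (`GapNet`).** Start with $\vartheta_0=0$. In phase $j=1,\dots,m$:

1. With $f=\Delta_{\vartheta_{j-1}}+\epsilon_{j-1}$, the server picks $b_1,\dots,b_d\in\mathcal A$ maximizing $|\det(b_i/f(b_i))_{i\le d}|$. This is a barycentric spanner [15] of the rescaled actions.
2. It plays each $b_i$ exactly $\big\lceil4\big(\frac{100\,d\,\epsilon_{j-1}}{\epsilon_jf(b_i)}\big)^2\log T\big\rceil$ times.
3. The agent computes the vector $\hat\theta$ that matches these $d$ empirical means.
4. Among the $\vartheta\in\mathcal N_j$ with $D_{\epsilon_{j-1}}(\vartheta,\vartheta_{j-1})\le4$, the agent sends a point $\vartheta_j$ that is $D_{\epsilon_j}$-closest to $\hat\theta$.

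The server then plays an optimal action for $\vartheta_m$ in all remaining rounds.

## 4 Every Action Set Requires $\Omega(d)$ Bits

**Theorem 1 (Universal lower bound).** There are universal constants $c,d_0>0$ with the following property. Suppose that Assumption 1 holds, $d\ge d_0$ and $T\ge d^{42}$. Then every protocol using at most $cd$ bits has regret at least $T^{2/3}/d^7$.

**Discussion.** At polynomial horizons, no action set admits $\tilde O(d\sqrt T)$ regret with $o(d)$ bits. The $d$-armed bandit shows that the theorem is sharp in two respects. Explore-then-commit has regret $\tilde O(d^{1/3}T^{2/3})$ with only $\log_2d$ bits. `FaceElim` with $m=2$ reaches the exponent $4/7$ with $d-1+\log_2d$ bits. We have not optimized the powers of $d$.

**Outline of the proof.** There are three steps, proved in Appendix B. The first two are reused for Theorems 2 and 3.

- **Step 1.** We identify what an action sequence must accomplish. For a sequence $a_1,\dots,a_T$, write $\|u\|_V^2=\sum_t\langle u,a_t\rangle^2$.

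**Definition 1 (Certificate).** Given $R$ and $\Lambda$, the sequence *certifies* $\theta$ if
$$\sum_t\Delta_\theta(a_t)\le\Lambda R\tag{C1}$$
and
$$|\langle u,x\rangle|\le\Lambda\big(\Delta_\theta(x)+R/T\big)\|u\|_V\quad\text{for all }u\in\mathbb R^d,\ x\in K.\tag{C2}$$

The first condition limits regret. The second says that every action has been measured about as precisely as its gap demands.

**Lemma 1 (Certificates are necessary).** Let $\delta\in(0,1/2]$ and $\Lambda=10^5d^5\delta^{-1}\sqrt{\log(3N/\delta)}$. Suppose that a protocol of size at most $N$ has regret at most $R$, where $\sqrt T\le R\le T/\Lambda$. Let $\theta_1,\dots,\theta_M$ satisfy $\|\theta_i\|\le1/(20d)$. If no sequence certifies two of them, then $N\ge(1-\delta)M$.

The proof uses a uniform prior on a convex set of parameters. Along any unexplored direction, even one selected by the data, the posterior reaches the boundary of that set, where the regret is large.

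- **Step 2.** Instances that share a certificate have comparable gaps.

**Lemma 2 (Shared certificates).** Suppose that $h(\theta')=\gamma h(\theta)$ with $|\gamma|\le2$. If one sequence certifies both $\theta$ and $\theta'$, then for all $v\in K$,
$$\Delta_{\theta'}(v)\le\Big(2+\sqrt{3\Lambda^3R\,\|\gamma\theta-\theta'\|}\Big)\big(\Delta_\theta(v)+R/T\big).$$

- **Step 3.** Every convex body carries exponentially many objectives that clearly disagree about their maximizers.

**Lemma 3 (Many conflicting objectives).** There is $c_1>0$ such that, for all large $n$ and every convex body $C\subset\mathbb R^n$, there are $M\ge e^{n/5000}$ pairs $(\vartheta_i,x_i)\in\mathbb R^n\times C$ with
$$0\le\langle\vartheta_i,x_i-x\rangle\le1\quad(x\in C),\qquad \langle\vartheta_i,x_i-x_j\rangle\ge c_1n^{-3/2}\quad(i\ne j).$$

## 5 The Exact Trade-off on Polytopes

**Assumption 2.** The set $\mathcal A$ is finite, and some linear functional equals $1$ on all of it.

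This covers every finite feature set with an intercept. After restriction to their span, it also covers $k$-subsets, perfect matchings and spanning trees.

Under Assumption 2, $K$ is a polytope of dimension $d-1$. Let $Z_0=1$. For $m\ge1$, let $Z_m$ be the number of chains of faces
$$K\supseteq F_1\supseteq\cdots\supseteq F_m,\qquad F_m\text{ a vertex},$$
with equalities allowed. Let $\mathrm{fl}(K)$ be the number of *flags* of $K$, that is, of maximal strictly decreasing chains of nonempty faces.

**Theorem 2 (Regret under a fixed budget).** Suppose that Assumptions 1 and 2 hold.

(i) Let $Z_m\le N<Z_{m+1}$. There are $c',C'>0$, depending only on $\mathcal A$ and $N$, such that for all large $T$,
$$c'\,T^{\alpha_m}\le R^*_T(N)\le C'\,T^{\alpha_m}(\log T)^{1-\alpha_m}.$$

(ii) As $T\to\infty$,
$$N_T^*=(1+o(1))\,\frac{\mathrm{fl}(K)}{(d-1)!}\,(\log_2\log T)^{d-1}.$$

**Discussion.** Sublinear regret needs one transcript per vertex. Beating $T^{2/3}$ needs one per incident pair of a vertex and a face. Between consecutive chain counts, extra transcripts do not improve the exponent, even with shared randomness.

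For example, if an action selects two of four items, then $K$ is an octahedron. The optimal exponent is $1$ for $N\le5$, it is $2/3$ for $6\le N\le59$, and it is $4/7$ for $60\le N\le209$. For the $d$-armed bandit, $Z_m=d\,m^{d-1}$ when $m\ge1$.

The proof, in Appendix C, assigns an instance to each chain and shows that no two of them share a certificate.

## 6 The Cheapest and the Most Expensive Action Sets

**Theorem 3 (Extremal action sets).** For every $\mathcal A$ satisfying Assumption 1, as $T\to\infty$,
$$(1-o(1))\,d\,(\log_2\log T)^{d-1}\le N_T^*\le T^{(d-1)/4}(\log T)^{O(1)}.$$
The $d$-armed bandit attains the lower bound up to a factor $1+o(1)$. The Euclidean unit ball attains the upper bound up to a polylogarithmic factor.

**Discussion.** The structured example studied in [1] is asymptotically the best possible one: no fixed action set of the same dimension saves a constant fraction of a bit over it. At the other end, the theorem gives the leading constant in the $\Theta(d\log T)$ bound of [4] for fixed $d$, and shows that no fixed action set is worse than the ball. This cost is half that of describing the direction of $\theta_*$ to accuracy $T^{-1/2}$.

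The proof is in Appendix D. For the lower bound, we show that a small protocol yields a polytope with few vertices that approximates $K$. We then find enough well-conditioned chains inside that polytope.

## 7 Conclusion and Future Directions

Directing exploration has a communication cost that no action set avoids. On polytopes with an intercept, the face lattice determines this cost exactly.

Three questions remain. The first is the correct power of $d$ in Theorem 1. The second is the exact staircase for polytopes without an intercept, where `FaceElim` still applies but may be wasteful. The third is whether the bounds of Theorem 3, proved here for a fixed action set, hold uniformly as $d$ grows with $T$.

## Appendix A: Supporting Technical Results

We use two classical facts.

**Fact 1 (Minkowski).** A nonnegative affine function on a $k$-dimensional compact convex set is everywhere at most $k+1$ times its value at the centroid.

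**Fact 2 (Gaussian inequalities).** Let $g$ be a standard Gaussian vector in $\mathbb R^n$.

(a) If $F$ is real-valued and $\ell$-Lipschitz, then $\operatorname{Var}F(g)\le\ell^2$ and $\mathbb P(F(g)-\mathbb EF(g)\ge t)\le e^{-t^2/(2\ell^2)}$ for $t\ge0$.

(b) If $U:\mathbb R^n\to\mathbb R^n$ is 1-Lipschitz and $\mathbb E[U(g)g^\top]=0$, then $\mathbb E|U-\mathbb EU|^2\le n/2$.

For (b), the Hermite expansion of $U$ has no part of degree one, so $\mathbb E|U-\mathbb EU|^2\le\frac12\mathbb E\|\nabla U\|_F^2\le n/2$.

The next lemma supplies the gap scales used in Appendices C and D.

**Lemma 4 (Scales).** Let $\Gamma\ge2$ and $\sqrt T\le R\le(T/\Gamma^2)^{\alpha_m}$. Put $\lambda_j=R^{2^{1-j}-1}/\Gamma$ for $1\le j\le m+1$. Then $\lambda_1=1/\Gamma$, $\lambda_{m+1}\ge\Gamma R/T$, and
$$\lambda_{j+1}\le\lambda_j/\Gamma^2,\qquad R\lambda_{j+1}^2=\lambda_j/\Gamma\qquad(j\le m).$$
If $R=\sqrt T\log^qT$ and $\Gamma=(\log T)^{O(1)}$, the hypothesis holds for some $m=(1-o(1))\log_2\log T$.

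*Proof.* The upper bound on $R$ is equivalent to $R^{2^{-m}}\ge\Gamma^2R^2/T$. This gives the bound on $\lambda_{m+1}$. It also gives $\lambda_j/\lambda_{j+1}=R^{2^{-j}}\ge\Gamma^2$. The equalities follow by substitution. In the last case, the condition reads $2^m\le\log R/\log(\Gamma^2\log^{2q}T)$, and the denominator is $O(\log\log T)$. ∎

## Appendix B: Proof of Theorem 1

### B.1 Proof of Lemma 1

Fix $\theta_0\in\{\theta_1,\dots,\theta_M\}$. We construct a prior under which the action sequence certifies $\theta_0$ with probability at least $1-\delta$. This suffices. Given the seed, at most $N$ of the $M$ resulting conditional probabilities are nonzero, so averaging gives $(1-\delta)M\le N$.

**The prior.** Set
$$\tau=\frac1{2d},\qquad\kappa=\frac{4000d^3}\delta,\qquad\sigma=\frac{\kappa R}T\le\frac1{25d^2},\qquad f=\Delta_{\theta_0}+\sigma,$$
and
$$\psi(w)=\max_{a\in\mathcal A}\frac{\langle w,a\rangle}{f(a)},\qquad\|w\|_f=\max_{a\in\mathcal A}\frac{|\langle w,a\rangle|}{f(a)}.$$
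Let $p$ be the centroid of $K_f=\operatorname{conv}(\{0\}\cup\{a/f(a):a\in\mathcal A\})$. Define
$$W=\{w:\psi(w)\le1,\ \langle w,p\rangle\ge-1\},\qquad W^\pm=(1\pm\tau)W.$$
These are convex neighborhoods of the origin, and $\operatorname{vol}W^+\le4\operatorname{vol}W^-$.

For $w\in W$, Fact 1 applied to $1-\langle w,\cdot\rangle$ on $K_f$ gives $\|w\|_f\le2d+1$. Hence $\|w\|_f\le4d$ on $W^+$. Since $f\le1/(10d)+\sigma$, it follows that $\theta_0+W^+\subset\Theta$.

Let $\mathbb P^\pm$ be the law of the interaction when $\theta_*=\theta_0+w$ and $w$ is uniform on $W^\pm$. Our prior is the one defining $\mathbb P^-$. Write $r(w)=\sum_t\Delta_{\theta_0+w}(a_t)$, which has mean at most $R$ under both laws.

**Condition (C1).** Let $a^*$ be optimal for $\theta_0$, so that $f(a^*)=\sigma$. For $w\in W^-$ and $a\in\mathcal A$,
$$\Delta_{\theta_0+w}(a)\ge\langle\theta_0+w,a^*-a\rangle\ge\Delta_{\theta_0}(a)-4d\sigma-(1-\tau)f(a)\ge\tau\Delta_{\theta_0}(a)-5d\sigma.$$
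With $\mathbb P^-$-probability at least $1-\delta/3$ we have $r(w)\le3R/\delta$. In that case
$$\sum_t\Delta_{\theta_0}(a_t)\le2d(3/\delta+5d\kappa)R\le\Lambda R.$$

**Condition (C2).** Put $z=1/(8d)$ and $\beta=z/\sqrt{2\log(3N/\delta)}$. Call a sequence *blind* if some $u$ has $\|u\|_f=1$ and $\|u\|_V\le\beta$.

A sequence that is not blind satisfies $|\langle u,x\rangle|\le f(x)\|u\|_V/\beta$ for all $u$ and all $x\in K$. Since $f\le\kappa(\Delta_{\theta_0}+R/T)$ and $\kappa/\beta\le\Lambda$, it satisfies (C2). It remains to prove that $\mathbb P^-(\text{blind})\le2\delta/3$.

Condition on the seed. For each of the at most $N$ possible blind sequences, fix a witness $u$, with its sign chosen so that $\langle u,p\rangle\ge0$. When that sequence is played, define
$$S(w)=\sum_t\langle u,a_t\rangle\big(y_t-\langle\theta_0+w,a_t\rangle\big).$$
For a fixed $u$ and $\nu=z/\beta^2$, the variable $\exp(-\nu\sum_t\langle u,a_t\rangle\eta_t-\nu^2\|u\|_V^2/2)$ has mean one. Markov's inequality and a union bound over the witnesses give
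$$\mathbb P^-(\text{blind},\ S(w)<-z\mid\text{seed})\le Ne^{-z^2/(2\beta^2)}=\delta/3.\tag{2}$$

Next fix a reward vector $y\in\mathbb R^T$ that produces a blind sequence, with witness $u$. Let $\mathcal L(w)$ be the density of $y$ under $\theta_0+w$. Take any $w\in W^-$ with $S(w)\ge-z$.

The ray $\{w+su:s\ge0\}$ never violates the constraint involving $p$. It therefore leaves $W^+$ at a point $s^*\le8d$ where $\psi=1+\tau$. The function $\psi$ is 1-Lipschitz along the ray, so $s^*\ge2\tau$. For the same reason, every $s\in[s^*-\tau,s^*]$ has $w+su\in W^+$ and $\psi(w+su)\ge1$.

For these $s$, the last inequality gives $h(\theta_0+w+su)\ge h(\theta_0)+\sigma$. Also, $w\in W^-$ gives $\langle\theta_0+w,a_t\rangle\le h(\theta_0)+(1-\tau)\sigma$. Since $s\beta\le1$ and $R\ge\sqrt T$,
$$r(w+su)\ge T\tau\sigma-s\sqrt T\|u\|_V\ge\tau\kappa R/2.$$
These parameters are nearly as likely as $w$:
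$$\mathcal L(w+su)=\mathcal L(w)\exp\big(sS(w)-s^2\|u\|_V^2/2\big)\ge e^{-3/2}\mathcal L(w).$$

Now let $\ell$ be any line parallel to $u$, with length measured in $\|\cdot\|_f$. The chord $\ell\cap W^-$ has length at most $8d$, and each of its points with $S\ge-z$ yields an interval of length $\tau$ as above. Since $8de^{3/2}/\tau\le72d^2$,
$$\int_{\ell\cap W^-}\mathbf 1\{S\ge-z\}\,\mathcal L\ \le\ 72d^2\int_{\ell\cap W^+}\mathbf 1\{r\ge\tau\kappa R/2\}\,\mathcal L .$$
Integrate over these lines and then over $y$, and use the volume ratio. Adding (2) and averaging over the seed, we obtain
$$\mathbb P^-(\text{blind})\le\frac\delta3+288d^2\,\mathbb P^+\Big(r\ge\frac{\tau\kappa R}2\Big)\le\frac\delta3+\frac{1152d^3}\kappa\le\frac{2\delta}3.\qquad∎$$

### B.2 Proof of Lemma 2

Put $u=\gamma\theta-\theta'$. On $K$ we have $\langle u,\cdot\rangle=\Delta_{\theta'}-\gamma\Delta_\theta$. Condition (C1) for both instances gives
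$$\|u\|_V^2\le\|u\|\sum_t|\langle u,a_t\rangle|\le3\Lambda R\|u\|.$$
Now use $\Delta_{\theta'}(v)\le2\Delta_\theta(v)+|\langle u,v\rangle|$ and condition (C2) for $\theta$. ∎

### B.3 Proof of Lemma 3

The statement is affine invariant. By John's theorem, we may assume that $\mathcal B\subseteq C\subseteq n\mathcal B$.

For a symmetric matrix $H$ and a standard Gaussian vector $g$, let $x$ be the point of $e^HC$ nearest to $g$, and let $\vartheta=g-x$. Then $x$ maximizes $\langle\vartheta,\cdot\rangle$ over $e^HC$, and $|x|,|\vartheta|\le|g|$.

**Choosing $H$.** The map $g\mapsto x$ is a Lipschitz gradient. By Gaussian integration by parts, $J(H)=\mathbb E[xg^\top]$ is therefore symmetric. It is also continuous in $H$. We claim that $J(H)=I/2$ for some $H$ with $\|H\|_{\rm op}\le b:=\log(3n)$.

Map each $H$ with $\|H\|_{\rm op}\le b$ to the matrix obtained from $G=H+I/2-J(H)$ by clipping its eigenvalues to $[-b,b]$. Brouwer's theorem gives a fixed point $H$. It suffices to show that no clipping occurs there. Let $v$ be a unit eigenvector of $G$.

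Suppose its eigenvalue exceeds $b$. Then $Hv=bv$ and $v^\top Jv<1/2$. As $\pm3nv\in e^HC$, we have $3n|\langle\vartheta,v\rangle|\le\langle\vartheta,x\rangle\le|g|^2/4$. Hence
$$1-v^\top Jv=\mathbb E\big[\langle\vartheta,v\rangle\langle g,v\rangle\big]\le\frac{\sqrt{\mathbb E|g|^4}}{12n}<\frac12,$$
a contradiction.

Suppose its eigenvalue is below $-b$. Then $Hv=-bv$ and $v^\top Jv>1/2$. But now $|\langle x,v\rangle|\le ne^{-b}=1/3$, so $v^\top Jv\le1/3$. This is again a contradiction, and the claim follows.

**Two independent samples.** Fix this $H$, and let $(g',x',\vartheta')$ be an independent copy of $(g,x,\vartheta)$. The map $U=x-\vartheta=2x-g$ is 1-Lipschitz in $g$, because $\langle\vartheta-\vartheta',x-x'\rangle\ge0$. It also satisfies $\mathbb E[Ug^\top]=0$.

Put $X=|g-x'|$ and $Y=|U-x'|$, so that $X^2-Y^2=4\langle\vartheta,x-x'\rangle$. Polarization and Fact 2(b) give
$$\mathbb EX^2-\mathbb EY^2=4\,\mathbb E\langle\vartheta-\mathbb E\vartheta,\,x-\mathbb Ex\rangle=n-\mathbb E|U-\mathbb EU|^2\ge n/2.$$
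Both $X$ and $Y$ are $\sqrt2$-Lipschitz in $(g,g')$, and $\mathbb EY^2\le\mathbb EX^2\le2n$. Since $\operatorname{Var}X\le2$, for large $n$,
$$\mathbb EX-\mathbb EY\ge\frac{n/2-2}{2\sqrt{2n}}\ge\frac{\sqrt n}6.$$
By Fact 2(a), $X-Y\ge\sqrt n/12$ except with probability $e^{-n/2304}$. When this holds, $\langle\vartheta,x-x'\rangle\ge(X-Y)^2/4\ge n/576$.

**Many samples.** Draw $M=\lceil e^{n/5000}\rceil$ independent copies. For large $n$ we have $M^2e^{-n/2304}+Me^{-n/2}<1$. So some outcome has $\langle\vartheta_i,x_i-x_j\rangle\ge n/576$ for all $i\ne j$, and $|g_i|\le2\sqrt n$ for all $i$. Since $e^HC\subseteq3n^2\mathcal B$, dividing each $\vartheta_i$ by $12n^{5/2}$ completes the proof. ∎

### B.4 Completing the proof

Pick a nonzero $a_0\in\mathcal A$, and let $C$ be the orthogonal projection of $K$ onto $a_0^\perp$. This is a convex body of dimension $n=d-1$ that contains the origin.

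Apply Lemma 3. Set $\theta_i=\vartheta_i/(20d)$, and let $v_i\in K$ project to $x_i$. Then
$$\|\theta_i\|\le\frac1{20d},\qquad\Delta_{\theta_i}(v_i)=0,\qquad\Delta_{\theta_j}(v_i)=\Omega(d^{-5/2})\quad(j\ne i).$$

Suppose that a protocol of size $N\le2^{d/5000}$ has regret at most $R=T^{2/3}/d^7$. Take $\delta=1/2$, so that $\Lambda=O(d^{11/2})$. For large $d$ and $T\ge d^{42}$, we have $\sqrt T\le R\le T/\Lambda$.

If a sequence certifies $\theta_i$ and $\theta_j$ with $i\ne j$, label them so that $|h(\theta_j)|\le|h(\theta_i)|$. Lemma 2 then applies with $|\gamma|\le1$ and gives
$$\Delta_{\theta_j}(v_i)\le\Big(2+\sqrt{\Lambda^3R/d}\Big)\frac RT=O(d^{-11/4}).$$
This is impossible for large $d$. Lemma 1 therefore gives $N\ge\frac12e^{(d-1)/5000}$, which exceeds $2^{d/5000}$ for large $d$. This contradiction proves the theorem. ∎

## Appendix C: Proof of Theorem 2

**Lemma 5 (Analysis of `FaceElim`).** For $m\ge1$, `FaceElim` has size at most $Z_m$ and regret $O\big(mT^{\alpha_m}(\log T)^{1-\alpha_m}\big)$.

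*Proof.* The chain $F_1\supseteq\dots\supseteq F_m$ determines the transcript, which bounds the size.

Except with probability $O(m/T^2)$, every empirical mean in every phase $j$ is accurate to within $\epsilon_j$. The exceptional event contributes $O(m/T)$ to the regret. Outside it, an optimal vertex survives each phase $j<m$, every vertex kept in phase $j$ has gap at most $4\epsilon_j$, and $F_m$ has gap at most $2\epsilon_m$.

The average of the kept vertices lies in the relative interior of $F_j$. It is therefore a convex combination of all vertices of $F_j$ with positive weights. As there are finitely many possible kept sets, these weights can be bounded below by a constant. Gaps are nonnegative and affine, so every vertex of $F_j$ has gap $O(\epsilon_j)$.

Phase $j$ thus costs $O(\epsilon_{j-1}\epsilon_j^{-2}\log T)$, and the remaining rounds cost $O(T\epsilon_m)$. Now apply (1). ∎

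For each face $F$, Assumption 2 provides a vector $u_F$ such that $\langle u_F,\cdot\rangle$ vanishes on $F$ and lies in $(0,1]$ on $K\setminus F$. In particular, $u_K=0$. Let $\rho$ be the least positive value that any of these functionals takes on $\mathcal A$.

**Lemma 6 (One transcript per chain).** Let $\delta$ and $\Lambda$ be as in Lemma 1, and let $\Gamma=200\Lambda^3/\rho^2$. Suppose that a protocol of size at most $N$ has regret at most $R$, where $\sqrt T\le R\le(T/\Gamma^2)^{\alpha_m}$. Then $N\ge(1-\delta)Z_{m+1}$.

*Proof.* Take the scales of Lemma 4. To each chain $F_1\supseteq\dots\supseteq F_{m+1}$ ending in a vertex, assign
$$\theta=-\sum_{j=1}^{m+1}\lambda_ju_{F_j}.$$
Then $\|\theta\|\le2/\Gamma\le1/(20d)$, $h(\theta)=0$, and $\Delta_\theta=\sum_j\lambda_j\langle u_{F_j},\cdot\rangle$.

Suppose that one sequence certifies the instances $\theta,\theta'$ of two distinct chains. Let $j$ be the first index with $F_j\ne F'_j$.

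If $j=m+1$, these faces are distinct vertices, so $\Delta_\theta+\Delta_{\theta'}\ge\rho\lambda_{m+1}$ on $\mathcal A$. Condition (C1) gives $2\Lambda R\ge\rho\lambda_{m+1}T\ge\rho\Gamma R$, which is false.

If $j\le m$, we may assume by symmetry that some vertex $v$ lies in $F_j\setminus F_j'$. Then
$$\Delta_{\theta'}(v)\ge\rho\lambda_j,\qquad\Delta_\theta(v)+R/T\le3\lambda_{j+1},\qquad\|\theta-\theta'\|\le2\lambda_j.$$
Lemma 2 with $\gamma=1$, followed by Lemma 4, gives the contradiction
$$\rho\lambda_j\le3\lambda_{j+1}\Big(2+\sqrt{6\Lambda^3R\lambda_j}\Big)\le\Big(\frac6{\Gamma^2}+3\sqrt{\frac{6\Lambda^3}\Gamma}\Big)\lambda_j<\rho\lambda_j.$$

So no sequence certifies two of these instances. Since $R\le T/\Gamma^2\le T/\Lambda$, Lemma 1 applies. ∎

**Proof of Theorem 2.** The upper bound in (i) is trivial for $m=0$ and is Lemma 5 otherwise. For the lower bound, take $\delta=1/(2Z_{m+1})$ and $R=(T/\Gamma^2)^{\alpha_m}$, which is at least $\sqrt T$ for large $T$. By Lemma 6, regret at most $R$ would force $N\ge Z_{m+1}-1/2$, contrary to $N<Z_{m+1}$.

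For (ii), let $c_k$ count the strict chains $K=G_0\supsetneq\dots\supsetneq G_k$ ending in a vertex. A chain counted by $Z_m$ consists of such a strict chain and the $k$ indices at which it drops. Therefore, as $m\to\infty$,
$$Z_m=\sum_{k=1}^{d-1}c_k\binom mk=(1+o(1))\frac{\mathrm{fl}(K)}{(d-1)!}\,m^{d-1}.$$

For $m=\lceil\log_2\log T\rceil$ we have $\alpha_m\le\frac12+\frac1{2\log T}$, so
$$T^{\alpha_m}\le\sqrt{eT},\qquad mT^{\alpha_m}(\log T)^{1-\alpha_m}=o(\sqrt T\log T).\tag{3}$$
Lemma 5 now gives the upper bound on $N_T^*$. In particular, $N_T^*\le\log T$ for large $T$.

For the lower bound, apply Lemma 6 with $N=N_T^*$, $\delta=1/\log T$ and $R=\sqrt T\log^qT$. Then $\Gamma$ is polylogarithmic, so Lemma 4 permits $m=(1-o(1))\log_2\log T$. ∎

## Appendix D: Proof of Theorem 3

### D.1 The upper bound

**Lemma 7 (Counting gap functions).** Let $\epsilon\in(0,1]$, and let $\mathcal N\subset\Theta$ have pairwise $D_\epsilon$-distances greater than $1$.

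(a) A $D_\epsilon$-ball of radius $s$ contains at most $(1+2e^{2s})^{d+1}$ points of $\mathcal N$.

(b) $|\mathcal N|=O\big(\epsilon^{-(d-1)/2}\log(2/\epsilon)\big)$.

*Proof.* (a) Let $\theta$ be the center. The affine functions on $K$ form a space of dimension at most $d+1$, with norm $\max_K|\varphi|/(\Delta_\theta+\epsilon)$. For the points $\theta'\in\mathcal N$ in the ball, the functions $\Delta_{\theta'}+\epsilon$ have norm at most $e^s$ and pairwise distances at least $e^{-s}$. Compare volumes.

(b) By (a), it suffices to cover $\Theta$ by the stated number of sets of bounded diameter. The set $\{|\theta|\le\epsilon\}$ is one such set. The rest of $\Theta$ lies in $O(\log(2/\epsilon))$ shells $r/2<|\theta|\le r$, with $2\epsilon\le r=O(1)$.

Rescaling a point of such a shell to length $r$ moves it by at most $\log2$. Also, $D_\epsilon(r\theta,r\theta')=D_{\epsilon/r}(\theta,\theta')$. It is thus enough, for $\zeta\le1$, to cover the unit sphere by $O(\zeta^{-(d-1)/2})$ sets of bounded $D_\zeta$-diameter.

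For a unit vector $\theta$, let $x_\theta$ be the centroid of the cap $C_\theta=\{x\in K:\Delta_\theta(x)\le\zeta\}$. The point $z_\theta=x_\theta+\theta$ lies within $\zeta$ of the boundary of $K+\mathcal B$. That boundary is the image of a fixed enclosing sphere under the nearest-point map, which is 1-Lipschitz. Hence the unit vectors fall into $O(\zeta^{-(d-1)/2})$ classes, within each of which $|z_\theta-z_{\theta'}|\le4\sqrt\zeta$.

For $\theta,\theta'$ in one class,
$$\Delta_{\theta'}(x_\theta)+\Delta_\theta(x_{\theta'})=\Delta_\theta(x_\theta)+\Delta_{\theta'}(x_{\theta'})+\langle\theta-\theta',x_\theta-x_{\theta'}\rangle\le2\zeta+\tfrac14|z_\theta-z_{\theta'}|^2\le6\zeta.$$
By Fact 1, $\Delta_{\theta'}\le6(d+1)\zeta$ on $C_\theta$.

Let $a^*$ be optimal for $\theta$. For $a\in K$ and $t=\zeta/(\Delta_\theta(a)+\zeta)$, the point $ta+(1-t)a^*$ lies in $C_\theta$. It follows that $\Delta_{\theta'}(a)\le6(d+1)(\Delta_\theta(a)+\zeta)$. By symmetry, $D_\zeta(\theta,\theta')\le\log(6d+7)$. ∎

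Run `GapNet` with $m=\lceil\log_2\log T\rceil$. Its last step always has a candidate, because maximality puts a point of $\mathcal N_j$ within distance $1$ of $\vartheta_{j-1}$.

**Size.** We count transcripts backwards. Given $\vartheta_j$, Lemma 7(a) leaves $O(1)$ choices for $\vartheta_{j-1}$. By (3), $\epsilon_m\ge(eT)^{-1/2}$. Lemma 7(b) then bounds the size by
$$2^{O(m)}|\mathcal N_m|\le T^{(d-1)/4}(\log T)^{O(1)}.$$

**Regret.** Except with probability $O(m/T^2)$, in every phase the empirical mean of each $b_i$ is accurate to within $\epsilon_jf(b_i)/(100d\epsilon_{j-1})$. On this event we show by induction that $D_{\epsilon_j}(\vartheta_j,\theta_*)\le3$. The case $j=0$ holds because gaps are at most $2$.

By Cramer's rule, each $a/f(a)$ is a combination of the $b_i/f(b_i)$ with coefficients in $[-1,1]$. Together with the induction hypothesis, this gives
$$|\langle\hat\theta-\theta_*,a\rangle|\le\frac{\epsilon_jf(a)}{100\,\epsilon_{j-1}}\le\frac14\big(\Delta_{\theta_*}(a)+\epsilon_j\big)\qquad(a\in\mathcal A).$$
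Hence $|h(\hat\theta)-h(\theta_*)|\le\epsilon_j/4$, and so $D_{\epsilon_j}(\hat\theta,\theta_*)\le\log2$.

Some point of $\mathcal N_j$ lies within $D_{\epsilon_j}$-distance $1$ of $\theta_*$. It is a candidate in the last step, since $D_{\epsilon_{j-1}}\le D_{\epsilon_j}$. Therefore $D_{\epsilon_j}(\vartheta_j,\theta_*)\le1+2\log2\le3$, which completes the induction.

In phase $j$ we have $\Delta_{\theta_*}(b_i)\le e^3f(b_i)$ and $\epsilon_{j-1}\le f\le3$. The phase thus costs $O(\epsilon_{j-1}\epsilon_j^{-2}\log T)$. The remaining rounds cost at most $e^3T\epsilon_m$. By (1) and (3), the regret is $o(\sqrt T\log T)$. This proves the upper bound.

### D.2 The lower bound

For a finite set $Q\subset K$, write $h_Q(\theta)=\max_{x\in Q}\langle\theta,x\rangle$ and $\Delta^Q_\theta=h_Q(\theta)-\langle\theta,\cdot\rangle$.

Call $\theta$ a *$k$-tie of radius $r$* if $\Delta_\theta^Q$ vanishes on some $k$-dimensional ball of radius $r$ contained in $\operatorname{conv}Q$. Every $\theta$ is a $0$-tie of every radius. Two parameters are *$s$-split* if some point of $\operatorname{conv}Q$ has $\Delta^Q=0$ for one of them and $\Delta^Q\ge s$ for the other.

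**Lemma 8 (Breaking a tie).** Let $\theta$ be a $k$-tie of radius $r$, with $k\ge1$, and let $\lambda>0$. There are vectors $w_0,\dots,w_k$ of length $O(\lambda/r)$ such that:

(a) each $\theta+w_i$ is a $(k-1)$-tie of radius $\Omega(r^{k-1}/|Q|^k)$;

(b) any two of $\theta,\theta+w_0,\dots,\theta+w_k$ are $(r\lambda/2)$-split.

*Proof.* Let the ball be $x_0+r\mathcal B_E$. We choose the $w_i$ one at a time, each in $E$ and of length at least $\lambda$.

When $w_i$ is chosen there are at most $k$ earlier vectors. So some unit vector $e\in E$ has $\langle e,w_l\rangle\le0$ for all $l<i$. Let $E'=E\cap e^\perp$, and let $\pi$ be the orthogonal projection onto $E'$.

For $x\in x_0+(r/2)\mathcal B_{E'}$, define the convex function $\phi_x(w)=\Delta^Q_{\theta+w}(x)$. The ball $x+(r/2)\mathcal B_E$ lies in $\operatorname{conv}Q$, and $\langle\theta,\cdot\rangle=h_Q(\theta)$ on it. Consequently,
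$$\phi_x(w)\ge r|w|/2\quad(w\in E),\qquad\phi_x(\lambda e)\le\lambda\operatorname{diam}K.\tag{4}$$
Thus $\phi_x$ has a minimizer $w(x)$ on $\lambda e+E'$, and $\lambda\le|w(x)|=O(\lambda/r)$.

By the first-order condition, the face of $\operatorname{conv}Q$ that maximizes $\langle\theta+w(x),\cdot\rangle$ contains a point $v(x)$ with $\pi v(x)=\pi x$. By Carathéodory's theorem in $E'$, the point $\pi x$ lies in the projection of the convex hull of at most $k$ points of $Q$ on this face.

As $x$ varies, at most $|Q|^k$ such projections cover a $(k-1)$-ball of radius $r/2$. For some $x$, the convex hull is therefore a $(k-1)$-simplex of volume $\Omega(r^{k-1}/|Q|^k)$. Its diameter is bounded, so its inradius is at least a constant times its volume. Set $w_i=w(x)$ and $v=v(x)$ for this $x$. (When $k=1$, take $x=x_0$.) This proves (a).

By (4), the point $x$ splits $\theta$ from $\theta+w_i$. To treat $l<i$, note that the projection of $v-x$ onto $E$ equals $se$ for some real $s$. Optimality of $v$ gives
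$$0\le\langle\theta+w_i,v-x\rangle=\langle\theta,v-x\rangle+\lambda s.$$
Since $\langle\theta,v-x\rangle\le0$, we get $s\ge0$. Hence
$$\Delta^Q_{\theta+w_l}(v)=\phi_x(w_l)-\langle\theta,v-x\rangle-s\langle w_l,e\rangle\ge r\lambda/2.$$
So $v$ splits $\theta+w_i$ from $\theta+w_l$, which proves (b). ∎

Now suppose that a protocol of size $N$ has regret at most $R=\sqrt T\log^qT$. We may assume that $N\le\log T$, since otherwise there is nothing to prove for large $T$. Put $\epsilon=R/T$ and $\delta=1/\log T$, and take $\Lambda$ from Lemma 1.

**A small approximating polytope.** Each seed gives at most $N$ possible values of the average action $T^{-1}\sum_ta_t$. For any fixed $\theta\in\Theta$, Markov's inequality shows that, with probability at least $1/2$ over the seed, one of them has gap at most $2\epsilon$.

The set $\Theta$ has an $\epsilon$-net in $\|\cdot\|$ of size $(3/\epsilon)^d$. So some collection of $O(\log T)$ seeds serves the whole net. Their average actions form a set $Q\subset K$ with
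$$|Q|=O(\log^2T),\qquad0\le h-h_Q\le4\epsilon\ \text{ on }\Theta.\tag{5}$$

**The root.** By (5), the volume of $\operatorname{conv}(Q\cup\{0\})$ is bounded below for large $T$. This polytope is covered by at most $|Q|^d$ simplices with apex $0$, whose bases have vertices in $Q$ and lie in facets not containing $0$. One of them has volume $\Omega(|Q|^{-d})$. Its height and the inradius of its base are then both $\Omega(|Q|^{-d})$.

Let $\theta_\circ$ be the outer normal of that facet, scaled so that $\|\theta_\circ\|=1/(40d)$. It is a $(d-1)$-tie of radius $\Omega(|Q|^{-d})$, and $h(\theta_\circ)=\Omega(|Q|^{-d})$.

**The tree.** Given scales $\lambda_j$, we grow a tree of depth $m$ from $\theta_\circ$, labeling each node by its tie dimension. A node at depth $j-1$ with label $k$ has one child equal to itself. If $k\ge1$, it has $k+1$ further children with label $k-1$, supplied by Lemma 8 with $\lambda=\lambda_j$.

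The lemma is used at most $d-1$ times along any branch. Hence there is $L=(\log T)^{O(1)}$, independent of $m$ and of the scales, such that:

- all radii and $h(\theta_\circ)$ are at least $2/L$;
- every perturbation made at depth $j$ has $\|w\|\le L\lambda_j$;
- $\Lambda\le L$.

Take $\Gamma=L^{10}$. Choose the scales and $m=(1-o(1))\log_2\log T$ from Lemma 4. The number of leaves with label $0$ is
$$M=d!\binom m{d-1}=(1-o(1))\,d\,(\log_2\log T)^{d-1}.$$
Each leaf $\theta$ lies within $2L/\Gamma$ of the root, so $\|\theta\|\le1/(20d)$ and $h(\theta)\ge1/L$.

**No shared certificates.** Let $\theta,\theta'$ be leaves whose ancestors first differ at depth $j$. Those ancestors are $(\lambda_j/L)$-split, and each leaf lies within $2L\lambda_{j+1}$ of its ancestor. Gaps are 2-Lipschitz in the parameter. Using (5), and exchanging the leaves if necessary, we obtain $v\in K$ with
$$\Delta_\theta(v)+\epsilon\le5L\lambda_{j+1},\qquad\Delta_{\theta'}(v)\ge\frac{\lambda_j}L-4L\lambda_{j+1}\ge\frac{\lambda_j}{2L}.$$

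Moreover, $\|\theta-\theta'\|\le4L\lambda_j$. So $\gamma=h(\theta')/h(\theta)$ satisfies $|\gamma-1|\le4L^2\lambda_j\le1$, and $\|\gamma\theta-\theta'\|\le8L^2\lambda_j$. If one sequence certified both leaves, Lemmas 2 and 4 would give
$$\frac{\lambda_j}{2L}\le5L\lambda_{j+1}\Big(2+\sqrt{24L^5R\lambda_j}\Big)=O(L^{-3/2})\,\lambda_j.$$
This is false for large $T$. Lemma 1 now gives $N\ge(1-\delta)M$, which is the lower bound.

### D.3 Both bounds are attained

For the $d$-armed bandit, $K$ is a simplex with $d!$ flags. Theorem 2(ii) gives $N_T^*=(1+o(1))\,d\,(\log_2\log T)^{d-1}$.

For $\mathcal A=\mathcal B$, draw $\theta_*$ uniformly from the unit sphere, and let $\epsilon=T^{-1/2}\log^qT$. If the regret is at most $T\epsilon$, then with probability at least $1/2$ the average action has gap at most $2\epsilon$. It then lies within $2\sqrt\epsilon$ of $\theta_*$.

For each seed, the at most $N$ possible averages are this close to only an $O(N\epsilon^{(d-1)/2})$ fraction of the sphere. Therefore
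$$N_T^*\ge T^{(d-1)/4}(\log T)^{-O(1)}.\qquad∎$$
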